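# Dung's Semantics over a Fixed Schema: A Trichotomy for Covering Repairs under Functional Dependencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covering repairs of an inconsistent database keep a maximal set of the values in some chosen columns, or all of them. Mahmood, Hecher and Ngonga Ngomo introduced them to capture argumentation semantics, with a schema and dependencies that grow with the framework. We ask which *fixed* schemas can express all frameworks, and answer this for every set of functional dependencies on one table and every choice of columns. Three syntactic conditions decide the matter. If one fails, then stable, complete and grounded semantics have polynomial-time encodings by fully covering repairs, using auxiliary tuples. Preferred, semi-stable and stage semantics then have such encodings by the maximally covering repairs that contain a marker tuple. If all three hold, the sets of values that can be kept form a transversal matroid, once the table is split along its consensus attributes. Some frameworks then have no encoding of their stable extensions by fully covering repairs, whatever the size of the table. We also classify the data complexity. Whether a tuple lies in some maximally covering repair is in P, NP-complete or $\Sigma_2^p$-complete, and the middle case requires a dependency with empty left-hand side.

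**Keywords:** abstract argumentation, covering repairs, functional dependencies, transversal matroids, data complexity

## 1 Introduction

An argumentation framework (AF) [2] and an inconsistent database [1] both ask for a coherent selection from conflicting information. Mahmood, Hecher and Ngonga Ngomo [11] translate AFs into tables with functional dependencies (FDs) and inclusion dependencies (IDs), so that extensions become repairs. For stable, semi-stable and stage semantics they introduce a new kind of repair. Given attributes $X$, a repair is *maximally covering* if the set of values in its $X$-columns is maximal under inclusion. It is *fully covering* if it loses none of these values.

In that translation, the numbers of columns and dependencies grow with the framework. In a database, the schema and the constraints are usually fixed in advance and only the rows vary. This raises the following question.

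> For which fixed FDs and fixed attributes $X$ can covering repairs express the extensions of every AF, if auxiliary tuples are allowed?

We answer it for all sets of FDs on a single table. The boundary is already visible for the key $a\to bc$ on three columns. If the values in $b$ and $c$ are to be kept, this key expresses all the standard semantics. If the values in $a$ and $b$ are to be kept, it cannot express stable semantics even with arbitrarily large tables. In general, the only obstruction to expressing stable semantics by fully covering repairs is a matroid structure on the values.

**Contributions.** A *setting* consists of a schema, a set of FDs and the attributes $X$. We divide settings into three classes by a polynomial-time test (Definition 2). Table 1 summarizes the results.

- In *basic* and *intermediate* settings, keeping a given set of values is a bipartite matching problem, for any number of FDs and columns. This generalizes the Mendelsohn–Dulmage theorem.
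- These settings cannot express stable semantics by fully covering repairs. The proof uses no complexity assumption and no size bound.
- Every remaining setting is *universal*. Its maximally covering repairs express nine standard semantics in polynomial time, using auxiliary tuples and one marker tuple.
- For every setting, we determine the data complexity of the existence of a fully covering repair, of repair checking, and of credulous and skeptical acceptance of a tuple.

| | Basic | Intermediate | Universal |
|---|---|---|---|
| A fully covering repair exists | P | P | NP-c. |
| A repair is maximally covering | P | P | coNP-c. |
| A tuple is in some maximally covering repair | P | NP-c. | $\Sigma_2^p$-c. |
| A tuple is in all maximally covering repairs | P | coNP-c. | $\Pi_2^p$-c. |
| Full encodings of adm, comp, stab | no | no | yes |
| Marked encodings of adm, comp, stab | no | yes | yes |
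| Marked encodings of pref, sem, stage | no | (∗) | yes |
| Theorems | 10, 12 | 10, 12, 13 | 19, 21 |

*Table 1. Overview of the results. Encodings are specified in Definition 1. "Yes" means computable in polynomial time. "No" means that some AF has no encoding of any size. (∗) means not computable in polynomial time unless NP = coNP.*

**Related Works.** The complexity of covering repairs is left as future work in [11]. The lower bounds that follow from that paper take the constraints as part of the input. Mahmood et al. [12] translate databases into frameworks and study subset-maximal repairs. For those repairs, tuple acceptance is in P under FDs alone, and hard for certain fixed sets of FDs and IDs. We know of no earlier classification for covering repairs.

Livshits, Kimelfeld and Roy [10] classify the FD sets for which a repair with the most *tuples* can be found efficiently. Their boundary is incomparable with ours (Example 3). Two earlier hardness results are close to the particular setting $a\to b$ with $X=\{c\}$. Liu et al. [9] prove NP-hardness of optimal repairs under this FD when the proportions of the $c$-values are prescribed. Coverable sets in this setting also behave like satisfiable sets of clauses, and membership in a minimal unsatisfiable set is $\Sigma_2^p$-complete by Liberatore [8].

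Several of our tools have a history. The use of fixed points to prove the Mendelsohn–Dulmage theorem [14] appears in the work of Fleiner [5]. Our tables are built in the manner of Kimelfeld's fact-wise reductions [6]. The cyclic variable gadget is standard for three-dimensional matching, see [4]. Kratsch and Wahlström [7] use small represented matroids to compress large instances, as we do in Lemma 11.

## 2 Preliminaries

**Abstract Argumentation.** An AF is a finite directed graph $\mathcal F=(A,R)$ whose arcs are called attacks. A set $S\subseteq A$ *defends* an argument if it attacks all attackers of that argument. The *range* of $S$ consists of $S$ and the arguments it attacks. The set $S$ is

- *conflict-free* (conf) if it contains no attack, and *naive* if it is maximal conflict-free;
- *admissible* (adm) if it is conflict-free and defends its members, and *preferred* (pref) if it is maximal admissible;
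- *complete* (comp) if it is admissible and contains all it defends, and *grounded* (grd) if it is the least complete set;
- *stable* (stab) if it is conflict-free with range $A$;
- *semi-stable* (sem), respectively *stage*, if it has maximal range among the admissible, respectively conflict-free, sets.

We write $\sigma(\mathcal F)$ for the extensions under semantics $\sigma$, and put
$$\mathsf{Sem}_1=\{\mathrm{conf},\mathrm{naive},\mathrm{adm},\mathrm{comp},\mathrm{grd},\mathrm{stab}\},\qquad \mathsf{Sem}_2=\{\mathrm{pref},\mathrm{sem},\mathrm{stage}\}.$$
Deciding $S\in\sigma(\mathcal F)$ is in P for $\sigma\in\mathsf{Sem}_1$ and coNP-complete for $\sigma\in\mathsf{Sem}_2$, see [3].

**Databases and Repairs.** A *setting* $(U,\Delta,X)$ consists of a finite set $U$ of attributes, a set $\Delta$ of FDs over $U$, and a non-empty set $X\subseteq U$. We split FDs so that each has the form $Y\to z$ with a single attribute $z$. The set $Y$ may be empty. We write $\mathrm{cl}(Y)$ for the closure of $Y$ under $\Delta$, and call $Y$ *closed* if $\mathrm{cl}(Y)=Y$.

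A table $T$ is a finite non-empty set of tuples over $U$. The *agree set* of two tuples is the set of attributes on which they coincide. Two tuples *conflict*, that is, jointly violate $\Delta$, exactly when their agree set is not closed. As in [11], a *repair* is any subset $P\subseteq T$ without conflicts.

The attributes in $K=\mathrm{cl}(\emptyset)$ are the *consensus attributes*. Grouping tuples by their values on $K$ divides $T$ into *parts*, and every repair lies inside one part. If $K=\emptyset$, there is only one part.

Let $\mathrm{val}(P)=\{t[x]\mid t\in P,\ x\in X\}$. As in [11], a value may occur in several columns. A set $V$ is *coverable* if $V\subseteq\mathrm{val}(P)$ for some repair $P$. A repair $P$ is *maximally covering* if $\mathrm{val}(P)$ is a maximal coverable set, and *fully covering* if $\mathrm{val}(P)=\mathrm{val}(T)$.

The setting is always fixed. We consider four problems.

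- **Full:** does $T$ have a fully covering repair?
- **Check:** is a given $P\subseteq T$ a maximally covering repair?
- **Cred** and **Skep:** does a given tuple belong to some, respectively every, maximally covering repair of $T$?

**Definition 1 (Encodings).** Let $\mathcal F=(A,R)$ be an AF, and let $T$ be a table with distinct designated tuples $t_a$ for $a\in A$. For $P\subseteq T$ put $\arg(P)=\{a\mid t_a\in P\}$. These data form a *full $\sigma$-encoding* of $\mathcal F$ if
$$\sigma(\mathcal F)=\{\arg(P)\mid P\text{ is a fully covering repair}\}.$$
Together with a further tuple $m\in T$, they form a *marked $\sigma$-encoding* if
$$\sigma(\mathcal F)=\{\arg(P)\mid P\text{ is a maximally covering repair and } m\in P\}.$$
A setting has *polynomial* encodings of either kind if they can be computed from every $\mathcal F$ in polynomial time.

Some device like the marker $m$ is needed, because maximally covering repairs always exist and stable extensions need not.

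**Matroids.** In a bipartite graph, the subsets of one side that can be matched into the other side are the independent sets of a *transversal matroid*. Transversal matroids and their minors are representable over the reals [16]. Nelson [15] proved that, for $e\ge 12$, at most $2^{e^3/4}$ matroids on a given $e$-element set are representable over some field. We write $\nu(G)$ for the size of a maximum matching of $G$.

## 3 A Matroid View of Covering Repairs

This section defines the three classes and treats the first two. We first reduce covering to matching. We then derive the limits on expressive power, and finally examine the effect of consensus attributes.

A *premise* is a set $Y\cup K$ such that $Y\to z$ belongs to $\Delta$ for some $z\notin Y\cup K$. No premise is closed. Conversely, **every non-closed superset of $K$ contains a premise**, since it contains the left-hand side of some FD and omits its right-hand side.

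**Definition 2 (Classes of Settings).** A setting is *matroidal* if the following hold.

- **(M1)** Every premise omits at most one attribute of $X$.
- **(M2)** Every premise $L$ satisfies $X\subseteq\mathrm{cl}(L)$.
- **(M3)** For each $x\in X$, the premises omitting $x$, if there are any, have a least member under inclusion.

A matroidal setting is *basic* if $K=\emptyset$ or every premise contains $X$, and *intermediate* otherwise. A setting that is not matroidal is *universal*.

**Example 3.** Let $U=\{a,b,c\}$.

| $\Delta$ | $X$ | Class |
|---|---|---|
| $a\to bc$ | $a,b$ | basic |
| $ab\to c,\ ac\to b,\ bc\to a$ | $a,b,c$ | basic |
| $\emptyset\to c,\ a\to b$ | $b$ | intermediate |
| $a\to bc$ | $b,c$ | universal, (M1) fails |
| $a\to b$ | $c$ | universal, (M2) fails |
| $a\to c,\ b\to c$ | $c$ | universal, (M3) fails |

The repairs in the second row are partial Latin squares. By the dichotomy of [10], maximizing the number of tuples is NP-hard in the second row and polynomial in the fourth. For covering repairs, the second row is easy and the fourth is hard.

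### 3.1 Covering Repairs via Bipartite Matchings

Fix a matroidal setting. For $x\in X$, let $L_x$ be the least premise omitting $x$. If no premise omits $x$, let $L_x=U$.

**Lemma 4.** *Let $s,t$ be tuples in the same part.*

1. *If $s$ and $t$ conflict, they differ on at most one attribute of $X$.*
2. *If $x\in X$ and $s[x]\ne t[x]$, then $s$ and $t$ conflict iff $s[L_x]=t[L_x]$.*

*Proof.* Let $Y\supseteq K$ be the agree set. If the tuples conflict, then $Y$ contains a premise $L$, and (M1) gives the first claim. If moreover $x\notin Y$, then $L$ omits $x$, so $L_x\subseteq L\subseteq Y$.

Conversely, let $L_x\subseteq Y$ and $x\notin Y$. Then $L_x\neq U$, so $L_x$ is a premise. By (M2), $x\in\mathrm{cl}(Y)\setminus Y$, so the tuples conflict. ∎

The next lemma shows that the columns can be treated one at a time. The combined repair is a stable extension of an auxiliary AF. We write $P[x]$ for the set of values in column $x$ of $P$.

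**Lemma 5.** *Let $P,P'$ be repairs in the same part, and let $x\in X$. One can compute in polynomial time a repair $P''\subseteq P\cup P'$ such that $P''[x]\supseteq P'[x]$ and $P''[y]\supseteq P[y]$ for all $y\in X\setminus\{x\}$.*

*Proof.* Every conflict in $P\cup P'$ joins some $s\in P\setminus P'$ to some $t\in P'\setminus P$. Let $s$ attack $t$ if $s[x]=t[x]$, and let $t$ attack $s$ otherwise. In the latter case, $s$ and $t$ agree on $X\setminus\{x\}$ by Lemma 4(1).

For $S\subseteq P$, let $g(S)$ consist of the tuples of $P'\setminus P$ not attacked by $S$. For $S'\subseteq P'\setminus P$, let $f(S')$ consist of the tuples of $P$ not attacked by $S'$. Both maps reverse inclusion, so $f\circ g$ is monotone. Iterating it from $\emptyset$ reaches a fixed point $S$ within $|P|$ steps.

The set $P''=S\cup g(S)$ contains no attack and attacks every other tuple of $P\cup P'$. In particular it is a repair. An omitted tuple of $P'$ is attacked by a kept tuple with the same value on $x$. An omitted tuple of $P$ is attacked by a kept tuple with the same values on $X\setminus\{x\}$. ∎

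**Example 6.** In the Latin square setting, take $s_1=(1,3,5)$, $s_2=(1,3,6)$, $s_3=(2,3,6)$ and $s_4=(1,4,5)$. The repair $P=\{s_1,s_3\}$ keeps all $a$-values, and $P'=\{s_2,s_4\}$ keeps all $b$-values. For $x=b$, the tuples $s_1$ and $s_3$ attack $s_2$, and $s_4$ attacks $s_1$. The stable extension $\{s_3,s_4\}$ keeps the values of both columns.

For the FDs $a\to b$ and $b\to a$ on two columns, repairs are matchings and Lemma 5 is the Mendelsohn–Dulmage theorem.

**Definition 7 (Slot Graph).** Let $T$ have one part. For $S\subseteq T$ put
$$\mathrm{slots}(S)=\{(x,t[L_x])\mid t\in S,\ x\in X\}.$$
The bipartite graph $G_T$ has sides $\mathrm{val}(T)$ and $\mathrm{slots}(T)$. For every $t\in T$ and $x\in X$, it joins the value $t[x]$ to the slot $(x,t[L_x])$.

**Theorem 8.** *In a matroidal setting, let $T$ have one part. A set $V\subseteq\mathrm{val}(T)$ is coverable iff it can be matched into the slots in $G_T$. Hence the coverable sets form a transversal matroid. A repair covering a coverable set can be found in polynomial time.*

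*Proof.* Suppose a repair $P$ covers $V$. For each $v\in V$, choose $t\in P$ and $x\in X$ with $t[x]=v$, and assign $v$ to $(x,t[L_x])$. If two values received the same slot, their tuples would conflict by Lemma 4(2). So this is a matching.

Conversely, take a matching of $V$ into the slots. For each matching edge, choose a tuple that creates it. Let $P_x$ consist of the tuples chosen for slots with first component $x$. These tuples differ pairwise on $x$ and on $L_x$, so $P_x$ is a repair by Lemma 4(2). Also $V=\bigcup_{x\in X}P_x[x]$.

Start with the empty repair and merge in each $P_x$ by Lemma 5, using the attribute $x$. Each step secures $P_x[x]$ and preserves the values in the other $X$-columns. The final repair covers $V$. ∎

For a repair $S$ of a one-part table $T$, let $r(T,S)$ be the largest value of $|\mathrm{val}(P)|$ over repairs $P\supseteq S$. Put $r(T)=r(T,\emptyset)$, and $r(\emptyset)=0$.

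**Lemma 9.** $r(T,S)=|\mathrm{val}(S)|+\nu\big(G_T-\mathrm{val}(S)-\mathrm{slots}(S)\big)$.

*Proof.* Let $T_S$ consist of the tuples that conflict with no member of $S$. A set $V\subseteq\mathrm{val}(T)\setminus\mathrm{val}(S)$ is covered by a repair containing $S$ iff it is coverable in $T_S$.

Suppose $t[x]\notin\mathrm{val}(S)$. By Lemma 4(2), $t\in T_S$ iff $(x,t[L_x])\notin\mathrm{slots}(S)$. So the neighbors of $v\in V$ in $G_{T_S}$ are exactly its neighbors in $G_T$ outside $\mathrm{slots}(S)$. Now apply Theorem 8 to $T_S$. ∎

**Theorem 10.** *In a matroidal setting, Full and Check are in P, Cred is in NP, and Skep is in coNP. In a basic setting, all four problems are in P.*

*Proof.* Coverability is decided by applying Theorem 8 to each part. This solves Full. A repair $P$ is maximally covering iff no set $\mathrm{val}(P)\cup\{v\}$ with $v\in\mathrm{val}(T)\setminus\mathrm{val}(P)$ is coverable. This solves Check, and guessing a repair gives the bounds for Cred and Skep.

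Now let the setting be basic. Call a part *active* if it contains a maximally covering repair of $T$. We claim that activity is decidable in polynomial time, and that

> (†) the maximally covering repairs inside an active part $T'$ are exactly its repairs with $r(T')$ values.

If $K=\emptyset$, the only part is active, and (†) holds because all bases of a matroid have the same size. If every premise contains $X$, then conflicting tuples of a part agree on $X$. Keeping one tuple for each projection onto $X$ shows that $\mathrm{val}(T')$ is coverable for every part $T'$. Then (†) is immediate, and $T'$ is active iff no part has a strictly larger set of values under inclusion.

Let $t$ lie in the part $T'$. By (†), $t$ is credulously accepted iff $T'$ is active and $r(T',\{t\})=r(T')$. It is skeptically accepted iff $T'$ is the only active part and $r(T'\setminus\{t\})<r(T')$. Lemma 9 computes these numbers. ∎

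### 3.2 Frameworks Without Encodings

Tractability does not by itself exclude very large encodings. To exclude them, we show that auxiliary tuples can influence a set of designated tuples in only a limited number of ways.

We treat two cases together. Either the setting is matroidal and *relevant* means fully covering, or it is basic and *relevant* means maximally covering. The *trace* of $T$ on tuples $t_1,\dots,t_d$ is the family of non-empty sets $I\subseteq\{1,\dots,d\}$ such that some relevant repair contains $\{t_i\mid i\in I\}$.

**Lemma 11.** *Over all tables and all choices of $d$ tuples, there are only $2^{O(d^4)}$ traces.*

*Proof.* In each part $T'$, either no repair is relevant, or the relevant repairs are those with $r(T')$ values. This is clear for fully covering repairs, and it is (†) in the other case. Each member of a trace lies in one part, and there are at most $d^d$ ways to partition the $d$ tuples. It therefore suffices to prove a bound of $2^{O(d^3)}$ for a single part $T$ whose relevant repairs are those with $r(T)$ values.

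Define a transversal matroid on the disjoint union of $\mathrm{val}(T)$ and $\mathrm{slots}(T)$. A value may be matched to its neighbors in $G_T$, and a slot may be matched only to itself. Let $\rho$ be the rank function. Every set $\Lambda$ of slots is independent, so it extends to a basis of any set containing it. Hence, for $V\subseteq\mathrm{val}(T)$,
$$\rho\big((\mathrm{val}(T)\setminus V)\cup\Lambda\big)=|\Lambda|+\nu(G_T-V-\Lambda).$$

Put $D=\{t_1,\dots,t_d\}$. Contract the values outside $\mathrm{val}(D)$ and delete the slots outside $\mathrm{slots}(D)$. The resulting minor is representable and has at most $2|X|d$ elements. Let $\rho'$ be its rank function. By Lemma 9, a repair $S\subseteq D$ satisfies $r(T,S)=r(T)$ iff
$$|\mathrm{val}(S)|-|\mathrm{slots}(S)|+\rho'\big((\mathrm{val}(D)\setminus\mathrm{val}(S))\cup\mathrm{slots}(S)\big)=\rho'(\mathrm{val}(D)).$$

So the trace is determined by the minor, the conflicts within $D$, and the incidences between $D$ and the elements of the minor. Nelson's theorem gives $2^{O(d^3)}$ choices for the minor. There are $2^{O(d^2)}$ choices for the remaining data. ∎

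**Theorem 12.** *Let $\sigma\in\{\mathrm{adm},\mathrm{comp},\mathrm{stab},\mathrm{pref},\mathrm{sem},\mathrm{stage}\}$. In every matroidal setting, some AF has no full $\sigma$-encoding. In every basic setting, some AF has no marked $\sigma$-encoding.*

*Proof.* Let $A_0$ have $2n$ elements, and let $\mathcal G$ be a non-empty family of $n$-element subsets of $A_0$. Form an AF with arguments $A_0\cup\{e_G\mid G\in\mathcal G\}$. The argument $e_G$ attacks every other $e_{G'}$ and every member of $A_0\setminus G$. There are no further attacks.

Each set $G\cup\{e_G\}$ is stable, and hence a $\sigma$-extension. Since stable extensions exist, all stage extensions are stable. Thus every $\sigma$-extension is admissible.

An admissible set containing $e_G$ meets $A_0$ inside $G$. An admissible subset of $A_0$ attacks nothing, so its members are unattacked and lie in every $G\in\mathcal G$. Hence $\mathcal G$ consists exactly of the $n$-element subsets of $A_0$ contained in some $\sigma$-extension.

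It follows that $\mathcal G$ can be recovered from the trace of an encoding on the tuples $t_a$ for $a\in A_0$, together with $m$ in the marked case. There are $2^{\binom{2n}{n}}-1$ families $\mathcal G$ and only $2^{O(n^4)}$ traces. For large $n$, some family therefore has no encoding. ∎

### 3.3 Intermediate Settings

In an intermediate setting each part is still a matroid. Hardness arises because a repair in one part can keep strictly more values than a repair in another.

**Theorem 13.** *In an intermediate setting, Cred is NP-complete and Skep is coNP-complete. Every $\sigma\in\mathsf{Sem}_1$ has polynomial marked encodings. No $\sigma\in\mathsf{Sem}_2$ has them unless NP = coNP.*

*Proof.* The upper bounds are in Theorem 10. Since Check is in P, polynomial marked $\sigma$-encodings put the test $S\in\sigma(\mathcal F)$ in NP. This proves the last claim.

Choose $x\in X$ omitted by some premise. Then $\emptyset\ne K\subsetneq L_x$, and $X\subseteq L_x\cup\{x\}$ by (M1). Let $\langle i,b,p\rangle$ be the tuple with value $i$ on $K$, value $b$ on $L_x\setminus K$, value $p$ on $x$, and a constant elsewhere. Tuples with different $i$ conflict. By Lemma 4(2), tuples with equal $i$ and different $p$ conflict iff they have the same $b$. Differently named symbols below are distinct.

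*Credulous acceptance and encodings.* Take a CNF with clauses $C_1,\dots,C_\ell$. Write $z^1,z^0$ for the positive and negative literal of a variable $z$. Put $m=\langle0,*,*\rangle$, and let $T$ have the parts
$$T_0=\{m\}\cup\{\langle0,z,z^\varepsilon\rangle\mid z\text{ a variable},\ \varepsilon\in\{0,1\}\},$$
$$T_j=\{\langle j,b_{j,p},p\rangle\mid p\in(\mathrm{val}(T_0)\setminus C_j)\cup\{\top\}\}\qquad(1\le j\le\ell).$$

Within $T_0$, the repairs with maximal value sets consist of $m$ and the tuples of the true literals of an assignment. Each $T_j$ with $j\ge1$ is itself a repair. Its value set strictly contains that of an assignment iff the assignment makes no literal of $C_j$ true. So the maximally covering repairs containing $m$ correspond exactly to the satisfying assignments, and Cred is NP-hard.

For $\sigma\in\mathsf{Sem}_1$, compute a CNF whose models, restricted to the variables $a\in A$, are the $\sigma$-extensions. Designating $t_a=\langle0,a,a^1\rangle$ gives a marked encoding.

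*Skeptical acceptance.* We adapt Stockmeyer's reduction from Clique to small dependent sets of transversal matroids, see [13]. Take a graph with non-empty edge set $E$ and an integer $k\ge4$, and put $\kappa=\binom k2$. Let $T_0=\{\langle0,b_i,e\rangle\mid 1\le i\le\kappa,\ e\in E\}$. Let $T_1$ contain

- $\langle1,v,e\rangle$ for each edge $e$ and each endpoint $v$ of $e$;
- $\langle1,d_i,e\rangle$ for each edge $e$ and $1\le i\le\kappa-k-1$;
- $\langle1,b'_p,p\rangle$ for each $p\in(\mathrm{val}(T_0)\setminus E)\cup\{\top\}$.

Tuples of the third kind have no conflicts in $T_1$. Thus $t=\langle1,b'_\top,\top\rangle$ belongs to every maximally covering repair of $T_0\cup T_1$ that lies in $T_1$.

The edge sets coverable in $T_0$ are those of size at most $\kappa$. If all of them are coverable in $T_1$, then each repair of $T_0$ is strictly improved by one of $T_1$, and $t$ is skeptically accepted. Otherwise, a maximally covering repair that covers an exceptional edge set lies in $T_0$ and omits $t$.

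By Hall's theorem, the second case occurs iff some non-empty $E'\subseteq E$ with $s$ endpoints satisfies $s+\kappa-k\le|E'|\le\kappa$. This forces $s\le k$ and $\binom s2-s\ge\binom k2-k$. The function $\binom s2-s$ is strictly increasing for $s\ge2$, so $s=k$ and $E'$ is the edge set of a $k$-clique. Conversely, the edge set of a $k$-clique satisfies the inequalities. Hence Skep is coNP-hard. ∎

## 4 Universal Settings and Dung's Semantics

We now fix a setting that is not matroidal. We first show that its tables can represent systems of triples. We then express circuits by such systems and read off the encodings.

### 4.1 Tables via Triple Systems

A *triple system* $H$ is a finite set of triples $h=(b,q,p)$. The three components come from disjoint sets and are called the *block*, the *link* and the *point*. We require that distinct triples with the same block have different points. A *matching* is a set of pairwise disjoint triples.

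**Definition 14 (The Table $T_H$).** We describe tuples by labels. A label $\lambda$ in column $z$ stands for the value $(z,\lambda)$, so different columns share no values. Let $h=(b,q,p)$ range over $H$.

*Case 1: (M1) fails.* Choose a premise $L$ omitting two attributes of $X$, and choose $w\in\mathrm{cl}(L)\setminus L$. Choose distinct $x,y\in X\setminus L$, taking $x=w$ if $w\in X$. Put $N=U\setminus\{x,y,w\}$, so that $L\subseteq N$ and $X\subseteq N\cup\{x,y\}$. The tuple $t_h$ has labels
$$*\text{ on }K,\qquad b\text{ on }N\setminus K,\qquad p\text{ on }x,\qquad q\text{ on }y,\qquad h\text{ on }w\text{ if }w\ne x.$$

*Case 2: (M1) holds and (M2) fails.* Choose a premise $L$ and $x\in X\setminus\mathrm{cl}(L)$. Then $X\subseteq L\cup\{x\}$. The triple $h$ yields two tuples $t_h,t'_h$. Both have labels
$$*\text{ on }K,\qquad b\text{ on }L\setminus K,\qquad h\text{ on }\mathrm{cl}(L)\setminus L.$$
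The tuple $t_h$ has $p$ on $x$ and $(h,p)$ on all remaining columns. The tuple $t'_h$ has $q$ on $x$ and $(h,q)$ on all remaining columns.

*Case 3: (M1) and (M2) hold and (M3) fails.* Choose $x\in X$ and distinct minimal members $L_1,L_2$ of the family of premises omitting $x$. Then $X\subseteq(L_1\cap L_2)\cup\{x\}$. The tuple $t_h$ has labels
$$*\text{ on }L_1\cap L_2,\qquad b\text{ on }L_1\setminus L_2,\qquad q\text{ on }L_2\setminus L_1,\qquad p\text{ on }x,\qquad h\text{ elsewhere}.$$

For $M\subseteq H$, let $T_M$ be the set of all tuples arising from triples of $M$.

The table $T_H$ has one part. Identifying points and links with their values, the set $\mathrm{val}(T_H)$ consists of all points, all links in Cases 1 and 2, and possibly some copies of $*$. In Cases 1 and 2 it may also contain copies of the blocks.

**Lemma 15.**

1. *Tuples arising from distinct triples with the same block conflict.*
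2. *If $M$ is a matching, then $T_M$ is a repair.*
3. *In Case 3, tuples arising from triples with the same link and different points conflict.*

*Proof.* (1) In Case 1, the tuples agree on $L$ and differ on $w\in\mathrm{cl}(L)$. If $w=x$, this uses that their points differ. In Case 2, they agree on $L$ and differ on the non-empty set $\mathrm{cl}(L)\setminus L$. In Case 3, they agree on $L_1$ and differ on $x$, which lies in $\mathrm{cl}(L_1)$ by (M2). The same argument with $L_2$ proves (3).

(2) In Cases 1 and 2, tuples of disjoint triples have agree set $K$. In Case 2, the tuples $t_h,t'_h$ have agree set $\mathrm{cl}(L)$. Both sets are closed. In Case 3, tuples of disjoint triples have agree set $L_1\cap L_2\supseteq K$. If this set were not closed, it would contain a premise that omits $x$ and is strictly smaller than $L_1$. ∎

### 4.2 Triple Systems via Circuits

Let $\Phi(u,v)$ be a Boolean circuit with two lists of inputs, where $u=(u_1,\dots,u_k)$. Either list may be empty. We may assume that every gate has the form $g=\lambda\wedge\mu$ for literals $\lambda,\mu$, that every input feeds a gate, and that the output gate $o$ feeds none. A vector $\beta\in\{0,1\}^k$ is *accepted* if $\Phi(\beta,\gamma)=1$ for some $\gamma$, and *rejected* otherwise.

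The constraint $\mathrm{One}$ requires that exactly one of its three positions holds a true literal. For each gate, take fresh variables $e_1,e_2,e_3$ and the constraints
$$\mathrm{One}(\neg\lambda,e_1,g),\qquad\mathrm{One}(\lambda,e_2,e_3),\qquad\mathrm{One}(\neg\mu,e_3,g).$$
Checking the four values of $(\lambda,\mu)$ shows that their unique solution is
$$g=\lambda\wedge\mu,\qquad e_1=\lambda\wedge\neg\mu,\qquad e_2=\neg\lambda\wedge\neg\mu,\qquad e_3=\neg\lambda\wedge\mu.$$
So each assignment to the inputs extends to exactly one *solution* $\alpha$ of all constraints, and $\alpha(o)$ is the output. Every input occurs in some first position. The variable $o$ occurs exactly twice, both times in third position.

**Definition 16 (Circuit Systems).** The *plain system* of $\Phi$ has a special block $b_0$ and a block $(c,i)$ for each constraint $c$ and position $i\in\{1,2,3\}$. The block $(c,i)$ *belongs to* the variable in that position. The *ported system* has one more block belonging to each $u_j$, called its *port*. Each block $b$ has its own link $q_b$.

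For each variable other than $o$, let $\mathrm{next}$ permute its blocks in a single cycle. For the two blocks $b',b''$ of $o$, put $\mathrm{next}(b')=b''$ and $\mathrm{next}(b'')=b_0$.

The block $b_0$ has the single triple $h_0=(b_0,q_{b_0},p_0)$. A block $b$ belonging to a variable $z$ has triples for each *bit* $\varepsilon\in\{0,1\}$. Their link is $q_b$ if $\varepsilon=1$ and $q_{\mathrm{next}(b)}$ if $\varepsilon=0$. There is one triple for each point listed below, where $c_0,c_1,c_2$ are three points reserved for the constraint $c$.

| Block | $z=\varepsilon$ makes the literal true | $z=\varepsilon$ makes the literal false |
|---|---|---|
| $(c,1)$ | $c_0$ | $c_1$ |
| $(c,2)$ | $c_0$ | $c_1,\ c_2$ |
| $(c,3)$ | $c_0$ | $c_2$ |

In the port of $u_j$, the triple with bit $\varepsilon$ has a new point $u_j^\varepsilon$.

Let $H$ be either system. It has equally many blocks and links, say $n$. A matching is *perfect* if it has $n$ triples.

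**Lemma 17.** *For each solution $\alpha$, there is a unique matching $M_\alpha$ that has exactly the blocks other than $b_0$ and whose bits are given by $\alpha$. It uses all points $c_0,c_1,c_2$. Moreover:*

1. *The perfect matchings are exactly the sets $M_\alpha\cup\{h_0\}$ with $\alpha(o)=1$.*
2. *If $\alpha(o)=0$, then $M_\alpha$ uses every link except $q_{b'}$.*

*Proof.* In each constraint, the block of the true literal must take $c_0$. The other two blocks can take $c_1$ and $c_2$ in exactly one way. The blocks of a variable other than $o$ use each of their own links once. The blocks of $o$ use $q_{b'},q_{b''}$ if $\alpha(o)=1$, and $q_{b''},q_{b_0}$ otherwise. This proves everything except that each perfect matching has the stated form.

A perfect matching contains $h_0$. If a block $b$ has bit 0, it takes the link of $\mathrm{next}(b)$, so $\mathrm{next}(b)$ cannot have bit 1. Thus the bits are constant around each cycle. The block $b''$ has bit 1 because $h_0$ takes $q_{b_0}$, and hence $b'$ has bit 1 too. Finally, the three blocks of a constraint take three distinct points. Exactly one takes $c_0$, so the bits form a solution with $\alpha(o)=1$. ∎

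In the ported system, let $V_\beta$ be $\mathrm{val}(T_H)$ without the points $u_j^{1-\beta_j}$ for $1\le j\le k$.

**Lemma 18.**

1. *In the plain system, the fully covering repairs are exactly the sets $T_M$ with $M$ a perfect matching.*
2. *In the ported system, every repair $P$ satisfies $\mathrm{val}(P)\subseteq V_\beta$ for some $\beta$. Further, $\mathrm{val}(P)=V_\beta$ iff $P=T_M$ for a perfect matching $M$ with port bits $\beta$. In particular, $V_\beta$ is coverable iff $\beta$ is accepted.*

*Proof.* By Lemma 15(1), a repair involves at most one triple of each block. The points $u_j^0,u_j^1$ occur only in the port of $u_j$. This gives the first assertion of (2).

Let $V$ be $\mathrm{val}(T_H)$ in the plain system and $V_\beta$ in the ported one. In either case $V$ contains exactly $n$ points. A perfect matching $M$, with port bits $\beta$ where applicable, uses all blocks, all links and these $n$ points. So the repair $T_M$ has value set $V$.

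Conversely, let $\mathrm{val}(P)=V$. To cover $n$ points, $P$ must contain $t_h$ for $n$ triples with distinct blocks and distinct points, and it involves no other triples. In Cases 1 and 2, it also covers all $n$ links. So the links of these triples are distinct, and in Case 2 all their tuples $t'_h$ belong to $P$. In Case 3, the links are distinct by Lemma 15(3). Thus $P=T_M$ for a perfect matching $M$. The last assertion follows from Lemma 17(1). ∎

**Theorem 19.** *In a universal setting, every $\sigma\in\mathsf{Sem}_1$ has polynomial full encodings in which $\arg$ is a bijection from the fully covering repairs to the extensions. Moreover, Full is NP-complete.*

*Proof.* By Lemmas 17 and 18, the fully covering repairs for the plain system correspond bijectively to the satisfying inputs of $\Phi$. So Full is NP-hard, and it is clearly in NP.

Given $\mathcal F$, compute a circuit with inputs $u_a$ for $a\in A$, and no others, that recognizes the characteristic vectors of the $\sigma$-extensions. For each $a$, choose a block $(c,1)$ belonging to $u_a$. It has exactly one triple $h$ with bit 1, and we designate $t_a=t_h$. ∎

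### 4.3 Preferred, Semi-stable, and Stage Semantics

For these semantics, it is the *non*-extensions that have short certificates. We therefore use maximality to detect the rejected vectors of a circuit.

Work in the ported system. Let $m$ and $m'$ be the tuples $t_h$ for the triples of $b''$ with bit 0 and bit 1, respectively. These triples are unique because $b''$ is in third position. The tuples $m$ and $m'$ conflict.

**Lemma 20.**

1. *Let $\alpha$ be a solution with $\alpha(o)=0$ that assigns $\beta$ to $u$. One can compute in polynomial time a repair $P_\alpha\supseteq T_{M_\alpha}$ that is maximally covering iff $\beta$ is rejected. This repair contains $m$.*
2. *If $P$ is maximally covering and $m'\notin P$, then every $\beta$ with $\mathrm{val}(P)\subseteq V_\beta$ is rejected.*

*Proof.* (1) We define $P_\alpha$ so that $\mathrm{val}(P_\alpha)\subsetneq V_\beta$, and so that every repair $P$ with $\mathrm{val}(P)\supsetneq\mathrm{val}(P_\alpha)$ has $\mathrm{val}(P)=V_\beta$. Lemma 18(2) then gives the claim. Any such $P$ covers the points $u_j^{\beta_j}$, so $\mathrm{val}(P)\subseteq V_\beta$ holds automatically.

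*Case 3.* Put $P_\alpha=T_{M_\alpha}$. The only value of $V_\beta$ it misses is $p_0$.

*Case 2, or Case 1 with $K\cup\{y\}$ closed.* Put $P_\alpha=T_{M_\alpha}\cup\{t_{h_0}\}$. The agree set of $t_{h_0}$ with any other member is $K$, except that in Case 1 its agree set with $m$ is $K\cup\{y\}$. So $P_\alpha$ is a repair. By Lemma 17(2), the only value of $V_\beta$ it misses is $q_{b'}$.

*Case 1 with $K\cup\{y\}$ not closed.* Put $P_\alpha=T_{M_\alpha}$. It misses $p_0$, the link $q_{b'}$, and any copies of $b_0$. An improving repair $P$ must contain $t_{h_0}$. This is clear if it covers $p_0$ or a copy of $b_0$. If it covers $q_{b'}$, then it covers all $n$ links and so needs a tuple from every block.

Thus $P$ covers $n$ points, and it comes from $n$ triples with distinct blocks and distinct points. Two of them with the same link would give tuples with agree set $K\cup\{y\}$, which conflict. So the triples form a perfect matching, and $\mathrm{val}(P)=V_\beta$.

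(2) By Lemmas 17(1) and 18(2), a repair with value set $V_\beta$ contains $m'$. Hence $\mathrm{val}(P)\subsetneq V_\beta$. As $P$ is maximally covering, $V_\beta$ is not coverable, so $\beta$ is rejected. ∎

**Theorem 21.** *In a universal setting, every $\sigma\in\mathsf{Sem}_1\cup\mathsf{Sem}_2$ has polynomial marked encodings. Moreover, Check is coNP-complete, Cred is $\Sigma_2^p$-complete, and Skep is $\Pi_2^p$-complete.*

*Proof.* *Encodings.* The test $S\notin\sigma(\mathcal F)$ is in NP. So we can compute a circuit $\Psi(u,v)$, with $u=(u_a)_{a\in A}$, whose rejected vectors are the characteristic vectors of the extensions. Add an input $u_0$ to the first list, and put
$$\Phi=\Psi\vee\Big(u_0\oplus\bigoplus_{a\in A}u_a\Big).$$
The rejected vectors of $\Phi$ are the extensions, each completed by a parity bit to even weight. No two of them differ in exactly one position. Take the ported system of $\Phi$, and let $t_a$ be the unique tuple carrying the point $u_a^1$.

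For an extension $S$, take any solution $\alpha$ that extends its rejected vector. By Lemma 20(1), $P_\alpha$ is maximally covering and contains $m$, and $\arg(P_\alpha)=S$.

Conversely, let $P$ be maximally covering with $m\in P$. Then $m'\notin P$, so every $\beta$ with $\mathrm{val}(P)\subseteq V_\beta$ is rejected. If $P$ missed both points of some port, two such vectors would differ in exactly one position. Hence $P$ covers one point of each port. These points specify a rejected vector, and $\arg(P)$ is the corresponding extension.

*Complexity.* A conflict or an improving repair refutes that a set is a maximally covering repair. So Check is in coNP, Cred is in $\Sigma_2^p$, and Skep is in $\Pi_2^p$.

For the hardness of Check, take a circuit $\Phi(v)$ with $k=0$ that is false on the all-zero input. Unsatisfiability remains coNP-hard for such circuits. Let $\alpha$ extend the all-zero input. By Lemma 20(1), $P_\alpha$ is maximally covering iff $\Phi$ is unsatisfiable.

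For an arbitrary circuit, if some vector is rejected, then $m$ is credulously accepted by Lemma 20(1). If $m$ is credulously accepted, then $m'$ is not skeptically accepted. If $m'$ is not skeptically accepted, then some vector is rejected by Lemma 20(2). All three statements are therefore equivalent to $\exists u\,\forall v\,\neg\Phi(u,v)$, which is $\Sigma_2^p$-complete to decide. ∎

**Corollary 22.** *For a setting $(U,\Delta,X)$, the following are equivalent.*

1. *At least one of (M1), (M2), (M3) fails.*
2. *The coverable sets of some one-part table do not form a matroid.*
3. *Every AF has a full encoding of its stable extensions.*
4. *Such encodings can be computed in polynomial time.*

*Proof.* Theorem 19 gives (1)⇒(4), the step (4)⇒(3) is trivial, and Theorem 12 gives (3)⇒(1). Theorem 8 gives (2)⇒(1).

For (1)⇒(2), use the ported system of $\Phi=u_1\wedge u_1$, and let $\alpha$ be the solution with $u_1=0$. Both $V_1$ and $\mathrm{val}(P_\alpha)\subsetneq V_0$ are maximal coverable sets. Since $|V_0|=|V_1|$, they have different sizes, which is impossible in a matroid. ∎

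## 5 Discussion, Conclusion, and Future Work

Under FDs alone, a fixed setting either reduces covering to bipartite matching or expresses all nine semantics considered here. One key on three columns is enough for the latter. Two columns are never enough: a premise is then a single attribute that determines the other, so (M1)–(M3) hold.

**Complete and Grounded Semantics.** It is asked in [11] which integrity constraints can express these two semantics. By Theorem 19, a single key does so through fully covering repairs, with exactly one repair per extension. Our encoding uses auxiliary tuples, so it does not settle the version in which the table has only one tuple per argument.

**Subset-Maximality.** Contrary to a remark in [11], covering repairs as defined there need not be subset-maximal. For instance, with no FDs and $X=U$, the set $\{(0,1)\}$ fully covers $\{(0,0),(0,1)\}$. Table 1 is unchanged if subset-maximality is added to the definition, for the following reasons.

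- Every covering repair extends to a subset-maximal one with the same values. This leaves Full, Cred and all traces unchanged.
- The repairs in Theorem 19 are already subset-maximal. In our marked encodings each $t_a$ has a value of its own, so such an extension preserves $\arg(P)$.
- A tuple then fails to be skeptically accepted iff some conflicting tuple is credulously accepted. This gives the upper bounds for Skep. In both reductions for Skep, the witnessing repair already contains a conflicting tuple.
- Check needs one more polynomial test. For its hardness, extend $P_\alpha$ greedily and apply Lemma 20.

**Outlook and Future Research Directions.** Our classification concerns FDs and the acceptance of single tuples. A natural next step is to add IDs. Repairs are then no longer closed under taking subsets, which Lemma 5 relies on. A second direction is cautious answering of conjunctive queries in basic settings, where the shape of the query will also matter. Finally, the counting proof of Theorem 12 gives no small example, and it would be useful to find a smallest AF whose stable extensions have no full encoding in a given matroidal setting.
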